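# Tikhonov Regularization of Gradiometer Data along a Low Polar Orbit: Exact Minimax Asymptotics for Almost Every Rotation Ratio

Claude

*Autonomous unpublished manuscript*

**Abstract**

The error estimate of Freeden and Pereverzev for Tikhonov regularization in satellite gravity gradiometry requires data on the whole orbital sphere. In this paper the data are given, with white noise of level $\varepsilon$, only along $J$ revolutions of one circular polar orbit of radius $r$ over a rotating earth of radius $R$. Assume that the ratio of the orbital period to the day is not exponentially well approximable by rationals, as is true for almost every ratio. Then, with a parameter depending on $\varepsilon$ alone, the root mean square error on the unit ball of the Sobolev space of order $s>0$ is at most

$$(1+o(1))\Big(\min\Big\{\frac{\ln(1/\varepsilon)}{\ln(r/R)},\ J+\kappa\ln\ln\frac1\varepsilon\Big\}\Big)^{-s},\qquad\varepsilon\to0,$$

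uniformly in $J\ge J_0>0$, where $\kappa$ is a conformal invariant of the track. For low orbits and Gaussian noise, no estimator has a smaller leading constant, and the arithmetic assumption cannot be weakened. The exact asymptotic risk is also found for low repeat orbits with a long cycle that is flown completely.

**Key words.** Severely ill-posed problem, Tikhonov regularization, random noise, minimax risk, ground track, satellite gravity gradiometry.

## 1 Introduction

A gradiometry mission such as GOCE measures second derivatives of the gravitational potential at satellite altitude in order to recover the potential on the earth's surface. The usual model takes the orbit to be polar and circular, and supposes that the second radial derivative is observed everywhere on the orbital sphere. In a finite time, however, a satellite traces only a curve. We keep the first two hypotheses, drop the third, and ask what accuracy a mission of given length can reach.

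Let $R<r$ be the radii of the earth and of the orbit, and put $a=\ln(r/R)$. By matching orthonormal spherical harmonics we identify the square-integrable functions on either sphere with the real space $\mathcal L^2(\Omega)$, where $\Omega$ is the unit sphere. We write $F_n$ for the component of $F$ of degree $n$, and

$$\Pi_mF=\sum_{n\le m}F_n,\qquad \|F\|_s^2=\sum_{n\ge0}(n+\tfrac12)^{2s}\|F_n\|^2 .$$

The satellite gravity operator is

$$\Lambda F=\sum_{n\ge0}\sigma_nF_n,\qquad \sigma_n=r^{-2}(n+1)(n+2)e^{-an}. \tag{1}$$

By white noise on a Hilbert space we mean a generalized random element $\xi$, not necessarily Gaussian, with

$$\mathbb E(f,\xi)=0,\qquad \mathbb E\,(f,\xi)(g,\xi)=(f,g). \tag{2}$$

For data $\Lambda F+\varepsilon\xi$ on the whole sphere, FREEDEN, PEREVERZEV (2001, Theorem 3.1) proved that the Tikhonov approximation $F^\varepsilon_\gamma$ with $\gamma\in[\varepsilon^p,\varepsilon^{1/2}]$, $\frac12<p<1$, satisfies

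$$\big\{\mathbb E\|F-F_\gamma^\varepsilon\|^2\big\}^{1/2}\le(1+o(1))\,\|F\|_s\,(2a)^s\ln^{-s}\frac1\varepsilon . \tag{3}$$

Now let $\nu>0$ be the ratio of the orbital period to the earth's period of rotation. Up to a rotation and a reflection, the track of the satellite in earth-fixed coordinates is

$$x(t)=(\sin t\cos\nu t,\ \sin t\sin\nu t,\ \cos t),\qquad 0\le t\le2\pi J .$$

The number $J$ of revolutions need not be an integer. Our data are

$$G^\varepsilon=AF+\varepsilon\xi,\qquad (AF)(t)=(\Lambda F)(x(t)), \tag{4}$$

where $\xi$ is white noise on $\mathcal L^2([0,2\pi J],dt/(2\pi J))$. An instrument with noise level $\varepsilon_0$ per unit time thus gives $\varepsilon=\varepsilon_0(2\pi J)^{-1/2}$. For fixed $s,\rho>0$ the risk of an estimator $\hat F$ is

$$\mathcal R(\hat F)=\sup_{\|F\|_s\le\rho}\big\{\mathbb E\|\hat F-F\|^2\big\}^{1/2}.$$

Two conditions on the orbit will occur:

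$$\lim_{n\to\infty}\operatorname{dist}(n\nu,\mathbb Z)^{1/n}=1, \tag{D}$$

$$e^{\nu a}\cosh a<e^{a}. \tag{H}$$

Condition (D) holds for every irrational $\nu$ that is not a Liouville number, hence almost everywhere. Condition (H) is what we mean by a low orbit. It follows from $\nu+a/2\le1$, and at an altitude of 250 km one has $\nu\approx0.062$ and $a\approx0.038$.

The purpose of this paper is to show that the accuracy is governed by

$$N(\varepsilon,J)=\min\Big\{\frac1a\ln\frac1\varepsilon,\ \ J+\kappa\ln\ln\frac1\varepsilon\Big\}, \tag{5}$$

where $\kappa=\kappa(a,\nu)>0$ is defined in (9). Under (D), Tikhonov regularization with a parameter depending only on $\varepsilon$ has risk at most $(1+o(1))\rho N(\varepsilon,J)^{-s}$, uniformly in $J\ge J_0>0$ (Theorem 3.3). Under (D) and (H), this is the exact asymptotic minimax risk for Gaussian noise (Theorem 4.2). In particular, $a^{-1}\ln(1/\varepsilon)$ revolutions then yield (3) with the constant divided by $2^s$, no smaller multiple of $\ln(1/\varepsilon)$ does so, and an arc of fixed length yields a doubly logarithmic rate. Section 5 shows that, under (H), condition (D) is necessary for this formula, and it treats repeat orbits.

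For complete data, sharp constants in severely ill-posed problems are known. GOLUBEV, KHASMINSKII (1999) obtained even second-order minimax results for the Laplace and heat equations, and KIM, KOO, PARK (2004) treated spherical deconvolution. We therefore do not regard the removal of the factor $2^s$ for data on the whole sphere as new. Data-driven parameter choices were developed by BAUER, PEREVERZEV (2005) and LI, WERNER (2023). NAUMOVA et al. (2014) use point values distributed over the sphere, and SIMONS, DAHLEN (2006) use data on a two-dimensional part of it.

For data on a track, geodesy has sampling rules. The rule going back to COLOMBO (1984) asks for about $2n$ revolutions per repeat cycle to resolve degree $n$. WEIGELT et al. (2013) found that fewer can suffice. A related interpolation theory on closed spherical Lissajous curves is due to ERB (2020). These results concern finite expansions and closed tracks. We know of no earlier determination of the minimax risk for (4), even up to constants.

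Our upper bound combines interpolation on circles of latitude with analytic continuation along the track. The second step uses the classical exponential loss of accurate digits along a strip (see TREFETHEN (2020)), which produces the term $\ln\ln(1/\varepsilon)$. For the lower bound we bend the unobserved part of the track into a closed analytic curve and construct a potential whose signal vanishes on that curve.

## 2 Tikhonov regularization along the orbit

For $\gamma>0$ put

$$T_\gamma=(\gamma^2I+A^*A)^{-1}A^*,\qquad F^\varepsilon_\gamma=T_\gamma G^\varepsilon,\qquad B_\gamma=I-T_\gamma A=\gamma^2(\gamma^2I+A^*A)^{-1}.$$

With $\Lambda$ in place of $A$, this is the approximation that FREEDEN, PEREVERZEV (2001) expand in regularization wavelets. We call a choice $\gamma=\gamma(\varepsilon)$ *admissible* if

$$\gamma\to0\quad(\varepsilon\to0),\qquad \gamma\ge\varepsilon\exp\sqrt{\ln(1/\varepsilon)} . \tag{6}$$

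For small $\varepsilon$ this includes the range in (3).

Throughout, $J\ge J_0$ with a fixed $J_0>0$. Positive constants $C,c$ may depend on $R,r,\nu,s,J_0$ and on auxiliary parameters that have been fixed, but never on $\varepsilon,\gamma,J$ or $F$.

The spherical harmonics are not singular functions of $A$, so we use complex analysis in place of a singular value decomposition. On the complex sphere $\{z\in\mathbb C^3:z_1^2+z_2^2+z_3^2=1\}$ define $\tau(z)\ge0$ by $|z|^2=\cosh2\tau$, and let $M_b=\{\tau<b\}$. This is a connected Stein manifold containing $\Omega$. A holomorphic function on $M_b$ is determined by its values on $\Omega$.

Write $z_\pm=z_1\pm iz_2$ and $z_3=\cos\theta$. The complex number $\theta$ is determined up to sign and multiples of $2\pi$, and $z_+z_-=\sin^2\theta$. If $\sin\theta\ne0$, then $z_\pm=e^{\pm i\varphi}\sin\theta$ for some $\varphi\in\mathbb C$, and

$$\sinh^2\tau=\sinh^2(\operatorname{Im}\theta)+|\sin\theta|^2\sinh^2(\operatorname{Im}\varphi). \tag{7}$$

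Since also $|\operatorname{Re}z|=\cosh\tau$ and $|\operatorname{Im}z|=\sinh\tau$, we have everywhere

$$|\operatorname{Im}\theta|\le\tau,\qquad|\sin\theta|\le\cosh\tau,\qquad|z_\pm|\le e^\tau . \tag{8}$$

The following estimates are classical (cf. BOUTET DE MONVEL (1978)).

**LEMMA 2.1.** *(a) A spherical harmonic $Y$ of degree $n$ satisfies $|Y(z)|\le\sqrt{2n+1}\,e^{n\tau(z)}\|Y\|$.*

*(b) If $G$ is holomorphic on $M_b$, then $\|G_n\|\le\sqrt{4\pi}\,(2n+1)^{3/2}e^{-nb}\sup_{M_b}|G|$.*

*Proof.* For a real orthonormal basis $Y_{n,k}$ of degree $n$, analytic continuation of the addition theorem gives

$$\sum_k|Y_{n,k}(z)|^2=\frac{2n+1}{4\pi}P_n(\cosh2\tau).$$

The Legendre polynomial satisfies $P_n(\cosh u)=\sum_{k=0}^nc_kc_{n-k}e^{(n-2k)u}$ with $c_k=4^{-k}\binom{2k}k$, and $P_n(1)=1$. Hence

$$(2n+1)^{-1}e^{2n\tau}\le P_n(\cosh2\tau)\le e^{2n\tau},$$

which proves (a).

Let $\chi_n$ be the irreducible character of $SO(3)$ of dimension $2n+1$, and $dg$ the normalized Haar measure. The identity $G_n(z)=(2n+1)\int\chi_n(g)G(gz)\,dg$ holds on $\Omega$, hence on $M_b$. Thus $|G_n|\le(2n+1)\sup|G|$ there. By Schur orthogonality,

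$$\int|G_n(gz)|^2dg=\frac1{4\pi}\|G_n\|^2P_n(\cosh2\tau(z)).$$

Letting $\tau(z)\uparrow b$ gives (b). ∎

By (7), the set of complex times $t$ with $x(t)\in M_b$ is

$$S_b=\{u+iy:\ \sinh^2y+(\sin^2u+\sinh^2y)\sinh^2\nu y<\sinh^2b\}.$$

It has the form $\{|y|<y_b(u)\}$, where $y_b(u)>0$ is smooth in $(b,u)$, even and periodic in $u$. Therefore $S_b/2\pi\mathbb Z$ is an annulus with smooth boundary. There are a unique number $w_b>0$ and a conformal map

$$\Phi_b:S_b\to\{w\in\mathbb C:|\operatorname{Im}w|<w_b\}$$

onto the strip such that $\Phi_b(t)-t$ is bounded and $2\pi$-periodic. By symmetry $\Phi_b$ maps $\mathbb R$ onto $\mathbb R$.

The number $w_b$ is continuous in $b$, because the vertical stretching of $S_b$ onto $S_{b'}$ is quasiconformal with dilatation tending to 1 as $b'\to b$. The constant in (5) is

$$\kappa=\frac{2w_a}{\pi^2}. \tag{9}$$

From $a/(1+\nu)\le y_a(u)\le a$ and the monotonicity of the modulus we get $a/(1+\nu)\le w_a\le a$.

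Finally, put $\omega=e^{2\pi i\nu}$. For irrational $\nu$ we use Weyl's equidistribution theorem in the following form. The average of $f(\omega^j)$ over $K$ consecutive integers $j$ tends to the mean of $f$ on the unit circle as $K\to\infty$. The convergence is uniform in the starting integer and in $f$ from any compact set of continuous functions.

## 3 An error estimate

By (2), the mean square error splits into bias and variance:

$$\mathbb E\|F-F^\varepsilon_\gamma\|^2=\|B_\gamma F\|^2+\varepsilon^2\|T_\gamma\|_{HS}^2 . \tag{10}$$

Here $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. From now on $L=\ln(1/\gamma)$, and $\gamma$ is small.

We begin with the variance. By the addition theorem,

$$\|A(I-\Pi_m)\|_{HS}^2=\frac1{4\pi}\sum_{n>m}(2n+1)\sigma_n^2\le Ce^{-am}.$$

The operator $A\Pi_m$ has rank at most $(m+1)^2$. So, with $s_i$ the singular values of $A$ and $m=\lceil2L/a\rceil$,

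$$\|T_\gamma\|_{HS}^2=\sum_i\frac{s_i^2}{(\gamma^2+s_i^2)^2}\le\frac{(m+1)^2}{\gamma^2}+\frac{Ce^{-am}}{\gamma^4}\le C\gamma^{-2}L^2 . \tag{11}$$

This constant does not depend on $\nu$.

For the bias we first show that $K$ revolutions determine all spherical polynomials of degree less than $K$, with subexponential loss.

**LEMMA 3.1.** *Assume (D). For every $\eta>0$ there is $C$ such that, for all integers $K\ge1$ and all real spherical polynomials $Y$ of degree less than $K$,*

$$\max_\Omega|Y|\le Ce^{\eta K}\max_{0\le t\le2\pi K}|Y(x(t))| .$$

*Proof.* We may assume that $\eta<1/2$ and that the maximum on the right is at most 1. We need three estimates for products.

First, $\ln|1-z|$ has mean zero on the unit circle, so it has a continuous majorant with mean less than $\eta$. Equidistribution gives

$$\prod_{j=1}^n|1-z\omega^j|\le Ce^{\eta n}\qquad(|z|=1,\ n\ge0). \tag{12}$$

Second, we use an identity of HARDY, LITTLEWOOD (1946). By (D), the function

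$$f(z)=\exp\sum_{n\ge1}\frac{z^n}{n(1-\omega^n)}$$

is holomorphic in the unit disc. It satisfies $f(\omega z)=(1-z)f(z)$, so its $n$th Taylor coefficient is $\prod_{j=1}^n(1-\omega^j)^{-1}$. Cauchy's estimate yields

$$\prod_{j=1}^n|1-\omega^j|\ge ce^{-\eta n}\qquad(n\ge0). \tag{13}$$

Third, apply Birkhoff's ergodic theorem to $\ln|1-z|$ and the rotations by $\omega$ and $\omega^{-1}$. For almost every $\zeta$ on the unit circle we obtain $c(\zeta)>0$ with

$$\prod_{j=-m}^n|1-\zeta\omega^j|\ge c(\zeta)e^{-\eta(m+n)}\qquad(m,n\ge0). \tag{14}$$

Put $\zeta(\theta)=-\omega e^{-2i\nu\theta}$. There is a set $\Theta\subset(0,\pi)$ of measure at least $\pi-\eta$ such that (14) holds with one constant for all $\zeta(\theta)$, $\theta\in\Theta$.

Fix $\theta\in\Theta$. The track crosses the circle of colatitude $\theta$ at the times $2\pi j+\theta$ and $2\pi(j+1)-\theta$, $0\le j<K$. Let $\varphi$ be the longitude. In the variable $z=e^{i(\varphi-\nu\theta)}$ the crossings are the $2K$ points $\omega^j$ and $\zeta(\theta)\omega^j$, which are distinct by (13) and (14).

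On this circle $z^{K-1}Y$ is a polynomial in $z$ of degree at most $2K-2$. It therefore equals its Lagrange interpolant at these points. For $|z|=1$, the modulus of the numerator of a Lagrange basis polynomial consists of three products of type (12), of total length $2K-1$. That of the denominator consists of two products (13) and one product (14), of the same total length. Hence

$$|Y|\le CKe^{4\eta K}\quad\text{at all colatitudes in }\Theta .$$

On a great circle through the poles, $Y$ is a trigonometric polynomial of degree less than $K$, and the last bound holds outside a set of measure at most $2\eta$. We apply the Remez inequality (BORWEIN, ERDÉLYI (1995, Theorem 5.1.2)): a real trigonometric polynomial of degree $n$ that is bounded by 1 outside a subset of the period of measure $m\le\pi/2$ is bounded by $e^{4nm}$. It gives $\max|Y|\le CKe^{12\eta K}$. Since $\eta$ is arbitrary, the lemma follows. ∎

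The point $x(t+2\pi)$ arises from $x(t)$ by a fixed rotation about the polar axis. Lemma 3.1 therefore applies to any $K$ consecutive full revolutions, that is, to any interval $[2\pi j,2\pi(j+K)]$ with $j\in\mathbb Z$.

**LEMMA 3.2.** *Assume (D) and let $0<\lambda<1$. There is $\beta>0$ such that, for all sufficiently small $\gamma$ and all $J\ge J_0$, with $N=N(\gamma,J)$,*

$$\|F\|\le1,\quad\|AF\|\le\gamma\quad\Longrightarrow\quad\|\Pi_{\lambda N}F\|\le e^{-\beta N}. \tag{15}$$

*Proof.* Let $\eta=(1-\lambda)/6$, $G=\Lambda F$ and $g(t)=G(x(t))$. Choose $b<a$ with $w_b\ge(1-\eta)w_a$. By Lemma 2.1(a), $g$ is holomorphic on $S_b$ and $|g|\le C$ there. Note that $N\to\infty$ as $\gamma\to0$, uniformly in $J$.

*Step 1: a uniform bound on the observed arc.* Put $J_1=\lceil L/a\rceil$. If $J>J_1$, the arc contains at least $J/(2J_1)$ non-overlapping blocks of $J_1$ full revolutions. On one of them the mean of $g^2$ is at most $2\gamma^2$. After rotating $F$ we may replace $J$ by $J_1$, which does not change $N$. We may thus assume in all cases that

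$$\int_0^{2\pi J}g^2\,dt\le CL\gamma^2 .$$

By Cauchy's estimates, each derivative of $g$ is bounded on $\mathbb R$ independently of $F$. On subintervals of length $2\pi J_0$ use the interpolation inequality

$$\|g\|_\infty\le C_k\|g\|_{L^2}^{1-1/(2k)}\|g\|_{H^k}^{1/(2k)},$$

with $1/(2k)<\eta$. For small $\gamma$ it gives

$$|g|\le\gamma^{1-\eta}\quad\text{on }[0,2\pi J]. \tag{16}$$

*Step 2: continuation along the track.* Let $K=\lfloor(1-3\eta)N\rfloor$. We claim that

$$|g|\le e^{-aK}\quad\text{on }K\text{ consecutive full revolutions}. \tag{17}$$

If $\eta J\ge\kappa\ln L$, then $N\le(1+\eta)J$ and so $K\le J$. Also $aK\le(1-\eta)L$. Thus (17) follows from (16).

Suppose that $\eta J<\kappa\ln L$, so that $N\le C\ln L$. Let $t\in\mathbb R$ have distance $d>0$ from $[0,2\pi J]$. The harmonic measure of this interval in $S_b\setminus[0,2\pi J]$, seen from $t$, is at least $ce^{-\pi d/(2w_b)}$.

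To see this, apply $\Phi_b$ and keep only a piece of fixed length of the image interval, at the end nearer to $\Phi_b(t)$. After a translation and possibly a reflection, the map $w\mapsto e^{\pi w/(2w_b)}$ takes the strip to the right half-plane and this piece to a fixed interval $[1,X_0]$. The point $\Phi_b(t)$ goes to some $X\in(0,1)$ with $X\ge ce^{-\pi d/(2w_b)}$. By Hopf's lemma at the origin, the harmonic measure of $[1,X_0]$ at $X$ is at least $cX$.

The two-constants theorem and (16) now give

$$\ln|g(t)|\le C-cL^\eta\qquad\text{for }d\le D:=\frac{2w_b}{\pi}(1-\eta)\ln L .$$

For small $\gamma$ the right side is less than $-aK$. The number of full revolutions in $[-D,2\pi J+D]$ is at least

$$J+D/\pi-2\ge J+(1-\eta)^2\kappa\ln L-2\ge K.$$

This proves (17).

*Step 3: passage to the sphere.* Let $Y=\Pi_{K-1}G$. Lemma 2.1(a) gives $|G-Y|\le CK^3e^{-aK}$ on $\Omega$. By (17) and Lemma 3.1, applied with $a\eta$ in place of $\eta$,

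$$\|Y\|\le CK^3e^{-(1-\eta)aK}\le CN^3e^{-(1-4\eta)aN}.$$

For small $\gamma$ we have $\lambda N\le K-1$, and therefore

$$\|\Pi_{\lambda N}F\|\le r^2e^{a\lambda N}\|Y\|\le CN^3e^{-2\eta aN}.$$

We may take $\beta=\eta a$. ∎

The operator $B_\gamma$ is self-adjoint, with $\|B_\gamma\|\le1$ and $\|AB_\gamma\|\le\gamma/2$. Applying (15) to $B_\gamma f$ for $\|f\|\le1$, and taking adjoints, we find

$$\|B_\gamma\Pi_{\lambda N}\|=\|\Pi_{\lambda N}B_\gamma\|\le e^{-\beta N}.$$

Consequently,

$$\|B_\gamma F\|\le\|F-\Pi_{\lambda N}F\|+e^{-\beta N}\|F\|\le\big((\lambda N)^{-s}+2^se^{-\beta N}\big)\|F\|_s . \tag{18}$$

For admissible $\gamma$, (11) gives

$$\varepsilon\|T_\gamma\|_{HS}\le C\ln(1/\varepsilon)\,e^{-\sqrt{\ln(1/\varepsilon)}}.$$

This is $o(N^{-s})$, because $N\le a^{-1}\ln(1/\varepsilon)$. Inserting both estimates into (10) and letting $\lambda\uparrow1$ proves our first theorem.

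**THEOREM 3.3.** *Assume (D). For all $s,\rho>0$, every noise satisfying (2) and every admissible $\gamma$,*

$$\mathcal R(F^\varepsilon_\gamma)\le(1+o(1))\,\rho\,N(\gamma,J)^{-s}\qquad(\varepsilon\to0),$$

*uniformly in $J\ge J_0$. If moreover $\ln\gamma/\ln\varepsilon\to1$, as for $\gamma=\varepsilon\exp\sqrt{\ln(1/\varepsilon)}$, then $N(\gamma,J)$ may be replaced by $N(\varepsilon,J)$.*

The choice $\gamma=\varepsilon^{1/2}$ reproduces the bound (3) as soon as $J\ge(2a)^{-1}\ln(1/\varepsilon)$.

## 4 A lower bound

We now construct potentials that lie essentially in degrees up to $N$ and are almost invisible from the track.

**LEMMA 4.1.** *Let $\nu$ be irrational, assume (H), and let $\lambda>1$. For all sufficiently small $\gamma$ and all $J\ge J_0$ there is a real $F$ with*

$$\|F\|=1,\qquad\|F\|_s\le\big(\lambda N(\gamma,J)\big)^s,\qquad\|AF\|\le\gamma/L . \tag{19}$$

*Proof.* Write $N=N(\gamma,J)$ and choose $\eta>0$ with $(1+\eta)^2<\lambda$. If $N=L/a$, take a normalized spherical harmonic of degree $\lceil(1+\eta)N\rceil$. By Lemma 2.1(a) it has $\|AF\|\le CL^{5/2}\gamma^{1+\eta}$, and (19) holds.

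It remains to consider an arbitrary sequence of pairs $(\gamma,J)$ with $\gamma\to0$ and $N=J+\kappa\ln L\le L/a$, and to prove (19) for all but finitely many of its terms. All limits below refer to this sequence.

Fix $b>a$ so close to $a$ that $w_b<(1+\eta)w_a$ and $e^{\nu u}\cosh u<e^u$ for $a\le u\le b$. Then fix numbers $b_0,b_1,b_2,\alpha$ with

$$a<b_0<b_1<b_2<b,\qquad\frac\pi{2(1+\eta)w_a}<\alpha<\frac\pi{2w_b}.$$

The manifold $M_{b_1}$ is covered by the open sets

$$U_1=\{z\in M_{b_1}:\theta\in S_b\},\qquad U_2=\{z\in M_{b_1}:\theta\notin\overline{S_{b_2}}\}.$$

They do not depend on the choice of $\theta$ with $z_3=\cos\theta$.

On $U_2$ the number $\theta$ is not real. We choose it there with $y=\operatorname{Im}\theta>0$, which determines it modulo $2\pi$. By (7),

$$|\sin\theta|^2\big(\sinh^2\nu y-\sinh^2(\operatorname{Im}\varphi)\big)\ge\sinh^2b_2-\sinh^2b_1\quad\text{on }U_2 .$$

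In view of (8), there is therefore a constant $\vartheta>0$ with

$$|\operatorname{Im}\varphi|\le\nu y-2\vartheta\quad\text{on }U_2 . \tag{20}$$

*Step 1: closing the track.* On the strip $|\operatorname{Im}w|<w_b$ define

$$E(w)=\int_{-\infty}^we^{-\cosh\alpha v}\,dv\Big/\int_{-\infty}^\infty e^{-\cosh\alpha v}\,dv,$$

integrating horizontally. Since $\alpha w_b<\pi/2$, the quantity $C\exp(-ce^{\alpha|\operatorname{Re}w|})$ bounds $|E(w)|$ for $\operatorname{Re}w\le0$ and $|E(w)-1|$ for $\operatorname{Re}w\ge0$.

For an integer $K\ge J+2$ put $v_k=\pi J+(2k+1)\pi K$ and

$$h(t)=\sum_{k\ge0}E(\Phi_b(t)-v_k)+\sum_{k<0}\big(E(\Phi_b(t)-v_k)-1\big).$$

This function is holomorphic on $S_b$ and real on $\mathbb R$, and $h(t+2\pi K)=h(t)+1$. Moreover,

$$|h(t)|\le C\exp(-ce^{\alpha d})\qquad(v_{-1}-\pi\le\operatorname{Re}t\le v_0+\pi), \tag{21}$$

where $d$ is the distance of $\operatorname{Re}t$ from $\{v_{-1},v_0\}$.

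Sums and products over $j$ will run over the $K$ integers with $v_{-1}\le2\pi j<v_0$. By (21),

$$\sum_j|h(2\pi j+\theta)|\le C_1\qquad(\theta\in S_b,\ |\operatorname{Re}\theta|\le\pi),$$

with $C_1$ independent of $J$ and $K$.

Put $\delta=\min\{1,\vartheta/(2\pi C_1)\}$. By equidistribution, the integers $K$ with $\operatorname{dist}(K\nu,\mathbb Z)\le\delta$ have bounded gaps. We can therefore choose integers $K,p$ with

$$(1+\eta)N\le K\le(1+\eta)N+C,\qquad|p-K\nu|\le\delta .$$

The longitude of the closed curve is

$$\psi(t)=\nu t+2\pi(p-K\nu)h(t).$$

It satisfies $\psi(t+2\pi K)=\psi(t)+2\pi p$. With the abbreviation $\psi_j^\pm=\psi(2\pi j\pm\theta)$ we have

$$\sum_j|\psi^\pm_j-\nu(2\pi j\pm\theta)|\le\vartheta\qquad(\theta\in S_b,\ |\operatorname{Re}\theta|\le\pi). \tag{22}$$

On $[0,2\pi J]$ the distance in (21) is at least $\pi(K-J)\ge\pi(1+\eta)\kappa\ln L$. Hence

$$|\psi(t)-\nu t|\le C\exp(-cL^\mu)\quad\text{on }[0,2\pi J],\qquad\mu=\frac{2\alpha(1+\eta)w_a}{\pi}>1. \tag{23}$$

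*Step 2: an equation for the closed curve on $U_1$.* For $z\in U_1$ with $z_3\ne\pm1$ put $H_1=\prod_jf_j$, where

$$\begin{aligned}f_j&=z_+^{-1}\big(z_+-e^{i\psi_j^+}\sin\theta\big)\big(z_++e^{i\psi_j^-}\sin\theta\big)\\&=z_+-\big(e^{i\psi_j^+}-e^{i\psi_j^-}\big)\sin\theta-z_-e^{i(\psi_j^++\psi_j^-)} .\end{aligned}$$

Replacing $\theta$ by $-\theta$ or $\theta+2\pi$ only permutes the $2K$ brackets of the first form, because $e^{i\psi}$ has period $2\pi K$. So $H_1$ is well defined. The second form shows that it is locally bounded near $\{z_3=\pm1\}$. It therefore extends holomorphically to $U_1$. By continuity, upper bounds need only be checked for $z_3\neq\pm1$, and we may take $|\operatorname{Re}\theta|\le\pi$.

By (22) we have $\sum_j|f_j-u_z(\omega^j)|\le C$, where

$$u_z(\zeta)=z_+^{-1}\big(z_+-\zeta e^{i\nu\theta}\sin\theta\big)\big(z_++\zeta e^{-i\nu\theta}\sin\theta\big).$$

This is a quadratic polynomial in $\zeta$ with bounded coefficients. By Jensen's formula, its Mahler measure (the geometric mean of $|u_z|$ on the unit circle) equals

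$$\max\big\{|z_+|,\ |z_-|,\ |\sin\theta|\,e^{\nu|\operatorname{Im}\theta|}\big\}.$$

For $z\in M_{b_0}$ this is at most $e^{b_0}$, by (8) and the choice of $b$. For every $\iota>0$,

$$\frac1K\ln|H_1(z)|\le\frac1K\sum_j\ln\big(|u_z(\omega^j)|+\iota\big)+\frac C{K\iota}.$$

The Mahler measure is continuous on polynomials of degree at most two. So the $u_z$ with $z\in U_1\cap M_{b_0}$ lie in a compact family on which it is at most $e^{b_0}$. We apply equidistribution for fixed $\iota$, and then let $\iota\downarrow0$ using Dini's theorem. This gives

$$\sup_{U_1\cap M_{b_0}}|H_1|\le e^{b_0K+o(K)}. \tag{24}$$

At the point $z^0=(\cosh a,-i\sinh a,0)\in U_1$ we have $\tau=a$, $\theta=\pi/2$ and

$$f_j=e^a\big(1-e^{-a+i\psi_j^+}\big)\big(1+e^{-a+i\psi_j^-}\big).$$

By (22) and equidistribution,

$$|H_1(z^0)|=e^{aK+o(K)}. \tag{25}$$

Finally, let $z=x(t)$ with $t\in[0,2\pi J]$, and write $t=2\pi j+\theta$ with $|\theta|\le\pi$. This $j$ belongs to our index set, and $z_+=e^{i\nu t}\sin\theta$. Hence $|f_j|\le2|\psi(t)-\nu t|$, while every other factor has modulus at most 4. By (23),

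$$|H_1(x(t))|\le C\,4^K\exp(-cL^\mu)\qquad(0\le t\le2\pi J). \tag{26}$$

*Step 3: passage to all of $M_{b_1}$.* On $U_2$ the function

$$H_2=e^{2\pi i\nu\sum_jj}\,e^{-ip\theta}\sin^K\theta$$

is holomorphic. By (8), on $U_2\cap M_{b_0}$ it satisfies

$$|H_2|\le C(e^{\nu b_0}\cosh b_0)^K\le Ce^{b_0K}.$$

On $U_1\cap U_2$ we have

$$f_j=e^{i\psi_j^-}\sin\theta\,\big(1-e^{i(\psi_j^+-\varphi)}\big)\big(1+e^{i(\varphi-\psi_j^-)}\big).$$

By (20) and (22), the exponentials in the two brackets have modulus at most $e^{-\vartheta}$. Hence $H_1=H_2e^\ell$ there, where, with principal logarithms,

$$\begin{aligned}\ell={}&i(p-K\nu)\Big(\theta+2\pi\sum_jh(2\pi j-\theta)\Big)\\&+\sum_j\log\big(1-e^{i(\psi_j^+-\varphi)}\big)+\sum_j\log\big(1+e^{i(\varphi-\psi_j^-)}\big).\end{aligned}$$

Each of the three terms is unchanged under $\theta\mapsto\theta+2\pi$. Thus $\ell$ is holomorphic on $U_1\cap U_2$.

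The first term is uniformly bounded. By (22), each of the other two differs by $O(1)$ from a sum $\sum_j\log(1-\zeta\omega^{\pm j})$ with $|\zeta|\le e^{-\vartheta}$. The function $\log(1-\zeta\,\cdot)$ has mean zero on the unit circle, so equidistribution gives $\sup|\ell|=o(K)$.

The first Cousin problem is solvable on a Stein manifold (HÖRMANDER (1990, Theorem 5.5.1)). For our cover this means that the map

$$\mathcal O(U_1)\times\mathcal O(U_2)\to\mathcal O(U_1\cap U_2),\qquad(\ell_1,\ell_2)\mapsto\ell_2-\ell_1,$$

between Fréchet spaces of holomorphic functions is onto. By the open mapping theorem, null sequences lift to null sequences. We can therefore write $\ell=\ell_2-\ell_1$ with $\ell_i/K\to0$ locally uniformly on $U_i$. The formula

$$G=e^{-aK}H_ie^{\ell_i}\quad\text{on }U_i\qquad(i=1,2)$$

now defines a holomorphic function on $M_{b_1}$.

The closure of $M_{b_0}$ is the union of a compact subset of $U_1$ and a compact subset of $U_2$. Also, $\Omega\cup\{z^0\}$ is a compact subset of $U_1$. Since $K\le CL$ and $\mu>1$, the estimates (24)–(26) and the bound for $H_2$ give

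$$\sup_{M_{b_0}}|G|\le e^{(b_0-a)K+o(K)},\qquad|G(z^0)|\ge e^{-o(K)},\qquad\max_{[0,2\pi J]}|G(x(t))|\le e^{-cL^\mu}. \tag{27}$$

*Step 4: the potential.* Put $\tilde F=\sum_n\sigma_n^{-1}G_n$. Lemma 2.1(b) and (27) give

$$\|\tilde F_n\|\le e^{(b_0-a)(K-n)+o(K)},$$

uniformly in $n$. So the part of $\tilde F$ of degree greater than $(1+\eta)K$ is $O(e^{-cK})$ in every fixed Sobolev norm.

By Lemma 2.1 the series $\sum G_n$ converges to $G$ on $M_{b_0}$. Therefore

$$e^{-o(K)}\le|G(z^0)|\le C\sum_n(n+1)^{5/2}\|\tilde F_n\|\le CK^3\|\tilde F\|+Ce^{-cK},$$

and $\|\tilde F\|\ge e^{-o(K)}$.

Take the real or the imaginary part of $\tilde F$, whichever has the larger norm, and normalize it to obtain $F$. The operator $A$ and the projections $\Pi_m$ commute with complex conjugation. Hence

$$\|F\|_s\le\big((1+\eta)K+\tfrac12\big)^s+o(1),\qquad\|AF\|\le e^{o(K)-cL^\mu}.$$

Since $(1+\eta)^2<\lambda$ and $\mu>1$, this implies (19). ∎

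Let $F$ be as in (19). Since $\|T_\gamma\|\le1/(2\gamma)$, we have $\|B_\gamma F\|\ge1-1/(2L)$. Applying (10) to $\rho(\lambda N(\gamma,J))^{-s}F$ gives

$$\mathcal R(F_\gamma^\varepsilon)\ge(1-o(1))\,\rho\,\big(\lambda N(\gamma,J)\big)^{-s}. \tag{28}$$

For arbitrary estimators we use Le Cam's two-point method (see TSYBAKOV (2009)). Let $\xi$ be Gaussian, take $F$ from (19) with $\gamma=\varepsilon$, and put

$$F^\pm=\pm\rho\big(\lambda N(\varepsilon,J)\big)^{-s}F.$$

Both functions lie in the Sobolev ball. The corresponding laws $\mathbb P_\pm$ of the data have total variation distance at most $\|AF^+\|/\varepsilon=o(1)$. Every estimator satisfies

$$\|\hat F-F^+\|^2+\|\hat F-F^-\|^2\ge2\|F^+\|^2.$$

Integration against the measure $\min(\mathbb P_+,\mathbb P_-)$ yields

$$\mathcal R(\hat F)\ge(1-o(1))\,\rho\,\big(\lambda N(\varepsilon,J)\big)^{-s}. \tag{29}$$

Letting $\lambda\downarrow1$ in (28) and (29), and using Theorem 3.3, we obtain the main result.

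**THEOREM 4.2.** *Assume (D) and (H), and let $s,\rho,J_0>0$. The following statements hold as $\varepsilon\to0$, uniformly in $J\ge J_0$.*

*(i) For every noise satisfying (2) and every admissible $\gamma$,*

$$\mathcal R(F_\gamma^\varepsilon)=(1+o(1))\,\rho\,N(\gamma,J)^{-s}.$$

*(ii) For Gaussian white noise, with the infimum taken over all estimators,*

$$\inf_{\hat F}\mathcal R(\hat F)=(1+o(1))\,\rho\,\Big(\min\Big\{\frac{\ln(1/\varepsilon)}{\ln(r/R)},\ J+\kappa\ln\ln\frac1\varepsilon\Big\}\Big)^{-s}.$$

*In particular, Tikhonov regularization with $\gamma=\varepsilon\exp\sqrt{\ln(1/\varepsilon)}$ is asymptotically minimax for each $s$ and $\rho$, although it uses neither.*

## 5 Resonant orbits

When $\nu$ is rational, or extremely close to a rational, the track closes or nearly closes by itself. The construction of Section 4 then becomes explicit. Fix $\nu_0>0$ with $e^{\nu_0a}\cosh a<e^a$, so that $\nu_0<1$. The constants in this section may depend on $\nu_0$, but not on $\nu$.

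For integers $1\le p\le\nu_0q$ put

$$W=\sin^q\theta\,\cos(q\varphi+q\pi/2),\qquad Z=\sin^q\theta\,\cos(p\theta+q\pi/2).$$

The function $W$ is a spherical harmonic of degree $q$ with maximum 1 on $\Omega$. By Lemma 2.1(a),

$$\|\Lambda^{-1}W\|\ge cq^{-5/2}e^{aq}.$$

The function $Z$ is an even trigonometric polynomial in $\theta$, hence a polynomial in $z_3$ of degree at most $2q$. By (8) it is bounded by $(e^{\nu_0a}\cosh a)^q$ on $M_a$. Lemma 2.1(b) gives

$$\|\Lambda^{-1}Z\|_s\le Cq^{s+1}(e^{\nu_0a}\cosh a)^q,$$

which is exponentially smaller than $\|\Lambda^{-1}W\|$.

On the track we have $(\theta,\varphi)=(t,\nu t)$, and so $|W-Z|\le|q\nu-p|\,|t|$. The normalized multiple $F$ of $\Lambda^{-1}(W-Z)$ therefore satisfies, as $q\to\infty$,

$$\|F\|=1,\qquad\|F\|_s=(1+o(1))q^s,\qquad\|AF\|\le CJq^{5/2}e^{-aq}|q\nu-p| . \tag{30}$$

Suppose that $\nu$ satisfies (H) but not (D), and choose $\nu_0>\nu$. There are $\beta>0$ and infinitely many $q$ for which $|q\nu-p|\le e^{-2\beta q}$ with an integer $1\le p\le\nu_0q$. For these $q$ put

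$$\varepsilon=e^{-(a+\beta)q},\qquad J=(1+\beta/a)q.$$

Then $N(\varepsilon,J)=(1+\beta/a)q$, and (30) gives $\|AF\|=o(\varepsilon)$. The two-point argument for $\pm\rho F/\|F\|_s$ shows that, for Gaussian noise, every estimator has risk at least $(1-o(1))\rho q^{-s}$. This proves that (D) cannot be weakened.

**THEOREM 5.1.** *Assume (H), and let the noise be Gaussian. If (D) fails, there is a sequence $\varepsilon\to0$ along which, with $J=a^{-1}\ln(1/\varepsilon)$,*

$$\liminf\ N(\varepsilon,J)^s\inf_{\hat F}\mathcal R(\hat F)>\rho .$$

*Thus, under (H), the formula in Theorem 4.2(ii) holds uniformly in $J\ge J_0$ if and only if (D) holds.*

We turn to repeat orbits. Let $\nu=p/q\le\nu_0$ be in lowest terms, with $p\geq1$, and let $J\ge q$. Put

$$N=N_q(\gamma)=\min\{L/a,\ q\}.$$

We verify (15) and (19) with this $N$, for small $\gamma$ and large $q$. If $N=q$, then (19) follows from (30), where now $AF=0$. If $N=L/a$, a single spherical harmonic serves as before.

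For (15) we use the familiar aliasing of the orders $m$ and $m-q$ on a repeat orbit (cf. COLOMBO (1984)). Let $Y=\sum_{|m|\le n}y_m(\theta)e^{im\varphi}$ be a spherical polynomial of degree at most $n<q$, and put $y_m=0$ for $|m|>n$. Let $[Y]^2$ denote the mean of $|Y(x(t))|^2$ over one cycle.

At colatitude $\theta$ the crossings form two equispaced grids of $q$ longitudes. On them $e^{iq\varphi}$ equals $e^{ip\theta}$ and $(-1)^qe^{-ip\theta}$, respectively. The discrete Parseval identity gives

$$[Y]^2=\frac1{2\pi}\int_0^\pi\sum_{m=0}^{q-1}\Big(|e^{ip\theta}y_m+y_{m-q}|^2+|(-1)^qe^{-ip\theta}y_m+y_{m-q}|^2\Big)d\theta .$$

The $2\times2$ matrix acting on $(y_m,y_{m-q})$ has Hilbert–Schmidt norm 2, and its determinant has modulus $2|\sin(p\theta+q\pi/2)|$. Hence

$$[Y]^2\ge\frac1{2\pi}\sum_{|m|\le n}\int_0^\pi|y_m|^2\sin^2(p\theta+q\pi/2)\,d\theta .$$

Each $y_m$ is an even or odd trigonometric polynomial of degree at most $n$, so

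$$\max|y_m|^2\le\frac{2n+1}{\pi}\int_0^\pi|y_m|^2d\theta.$$

The subset of $(0,\pi)$ on which $|\sin(p\theta+q\pi/2)|<1/(4n+2)$ has measure at most $\pi/(4n+2)$. It therefore carries at most half of $\int_0^\pi|y_m|^2d\theta$. It follows that

$$\|Y\|\le C(n+1)[Y]. \tag{31}$$

Now let $\|F\|\le1$ and $\|AF\|\le\gamma$. Since $J\ge q$, we have $[\Lambda F]^2\le2\gamma^2$. Apply (31) to $Y=\Pi_n\Lambda F$ with $n=\lceil N\rceil-1$. As $|\Lambda F-Y|\le CN^3e^{-aN}$ and $\gamma\le e^{-aN}$, we get $\|Y\|\le CN^4e^{-aN}$. For $\lambda<1$ and large $N$ this gives

$$\|\Pi_{\lambda N}F\|\le CN^4e^{-(1-\lambda)aN},$$

which implies (15).

Theorems 3.3 and 4.2 were derived from (10), (11), (15) and (19), together with $N\to\infty$ and $N\le L/a$. The same derivation proves the following result.

**THEOREM 5.2.** *Fix $\nu_0$ with $e^{\nu_0a}\cosh a<e^a$. Let $\nu=p/q\in(0,\nu_0]$ be in lowest terms and $J\ge q$. As $\varepsilon\to0$ and $q\to\infty$, uniformly in $p$ and $J$,*

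$$\mathcal R(F_\gamma^\varepsilon)=(1+o(1))\,\rho\,N_q(\gamma)^{-s}$$

*for every noise satisfying (2) and every admissible $\gamma$. For Gaussian white noise,*

$$\inf_{\hat F}\mathcal R(\hat F)=(1+o(1))\,\rho\,\Big(\min\Big\{\frac{\ln(1/\varepsilon)}{\ln(r/R)},\ q\Big\}\Big)^{-s}.$$

## 6 Final Discussion

For data on the whole sphere, (15) and (19) hold with $N=L/a$ directly from (1). The arguments above then give the minimax risk $(1+o(1))\rho a^s\ln^{-s}(1/\varepsilon)$. Under (D) and (H), and for Gaussian noise, Theorem 4.2 compares a single track with this benchmark as follows.

- The track attains the benchmark, including its constant, if and only if $\liminf aJ/\ln(1/\varepsilon)\ge1$.
- It attains the order $\ln^{-s}(1/\varepsilon)$ if and only if $\liminf J/\ln(1/\varepsilon)>0$.
- For fixed $J$, however small, the potential is still recovered consistently, with minimax risk $(1+o(1))\rho\,(\kappa\ln\ln(1/\varepsilon))^{-s}$.

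Each revolution thus contributes asymptotically one degree of resolution until the limit set by the noise is reached. This is twice what the classical sampling rule allows. There is no conflict between the two. We do not assert that sampling is uniformly well conditioned up to degree $J$. Lemma 3.1 and (31) show only that its condition number grows subexponentially. Next to the exponential instability of downward continuation, this does not affect the leading term of the risk.

To indicate orders of magnitude, take $R=6378$ km and $\varepsilon=10^{-11}$, as in FREEDEN, PEREVERZEV (2001), with Keplerian orbital periods. The critical mission length is then as follows.

| $r-R$ [km] | $\nu$ | $a^{-1}\ln(1/\varepsilon)$ [revolutions] | duration [days] |
|---|---|---|---|
| 200 | 0.062 | 820 | 50 |
| 250 | 0.062 | 659 | 41 |
| 300 | 0.063 | 551 | 35 |
| 400 | 0.064 | 416 | 27 |
| 500 | 0.066 | 336 | 22 |

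These figures evaluate the leading asymptotic term only and are not error bounds at this noise level. At 250 km we have $\kappa<0.008$. Continuation beyond the observed arc therefore gains nothing in practice, although it determines the limit $\varepsilon\to0$ for fixed $J$.

We have not determined the minimax risk for orbits violating (H), or for irrational ratios violating (D). Inclined and eccentric orbits, and noise that is correlated in time, are also outside the scope of these theorems.
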